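\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\la}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\hx}{\hat{x}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sW}{\mathscr{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Unique determination of an obstacle from one phaseless far field pattern with a reference point scatterer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The far field pattern of one plane wave need not determine an obstacle, even when its phase is known. We prove that one reference point scatterer restores both the phase and the uniqueness. Fix any wave number, any incident direction and any $C^2$ obstacle in a known ball, in two or three dimensions. For a generic position of the point scatterer outside the ball of three times the radius, and for all but countably many scattering strengths, the modulus of the single resulting far field pattern determines the obstacle and its boundary condition. Each component may be sound-soft, sound-hard or of unknown constant impedance. No assumption is made on the size, the shape or the number of the components.

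\vspace{.2in}\noindent{\bf AMS subject classifications:} 35R30, 35P25, 78A46
\end{abstract}

\section{Introduction}

Inverse obstacle scattering seeks the location, the shape and the physical nature of a target from the waves that it scatters. In radar, sonar and optical imaging one wants to use few illuminations, and often only intensities can be recorded. This paper treats the extreme case of one incident wave, one frequency and no phase.

We first describe the direct problem. The dimension $n\in\{2,3\}$, the wave number $k>0$, the direction $\theta\in\Sp^{n-1}$ and the ball $B_R=\{|x|<R\}$ are arbitrary and stay fixed. Put
\[
\B_\la w:=\pa_\nu w+\la w\quad(\la\in\C),\qquad \B_\infty w:=w .
\]
An {\em obstacle} is a pair $(D,\la)$. Here $D$ is a nonempty open set with $C^2$ boundary, outward normal $\nu$ and connected exterior, such that $\ov D\subset B_R$. The function $\la$ is constant on each component of $\pa D$, with $\Im\la\ge0$ or $\la=\infty$. Thus $\la=\infty$ on sound-soft components and $\la=0$ on sound-hard ones. For the plane wave $u^i(x)=e^{ikx\cdot\theta}$, the total field $u=u^i+u^s$ satisfies
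\[
\Delta u+k^2u=0\ \mbox{ in }\R^n\setminus\ov D,\qquad \B_\la u=0\ \mbox{ on }\pa D,\qquad
\lim_{r\to\infty}r^{m}(\pa_ru^s-iku^s)=0,
\]
where $r=|x|$ and $m=(n-1)/2$. This problem is well posed, also for Lipschitz boundaries \cite{CK,McLean}. For $C^2$ boundaries the solution is $C^{1,1/2}$ up to $\pa D$. The far field pattern $u^\infty$ is defined by
\[
u^s(x)=\gamma_n\,e^{ikr}r^{-m}\{u^\infty(\hx)+O(1/r)\},\qquad \hx=x/r .
\]
The constant $\gamma_n$ is chosen so that the radiating fundamental solution $\Phi(\cdot,y)$ has the pattern $e^{-ik\hx\cdot y}$. One would like to solve the following problem.

\medskip
{\bf (IP1):\quad\em Determine $(D,\la)$ from $|u^\infty|$, for one $k$ and one $\theta$.}
\medskip

There are two separate obstructions. The first is the loss of the phase. In particular, $|u^\infty|$ does not change when $D$ is translated \cite{KR}. Uniqueness has been recovered by using superpositions of incident waves \cite{XZZ,ZG}, but with infinitely many of them. Ji, Liu and Zhang \cite{JLZ} keep the plane wave and add a known point scatterer at a large distance $\rho$ from $D$. They show that its interaction with $D$ is $O(\rho^{-m})$, and they use three scattering strengths to retrieve $u^\infty$ up to an error of that order.

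The second obstruction remains when the phase is known. Whether one far field pattern determines $D$ is Schiffer's problem. There are positive answers for sound-soft obstacles that are small \cite{CS} or close to each other \cite{SU}, for polyhedra \cite{AR,EY,DLT} and for nowhere analytic boundaries \cite{HNS}. Liu \cite{Liu} showed that two given sound-soft obstacles are distinguished by almost every $(k,\theta)$. The exceptional set there depends on the pair, so this does not identify an obstacle within an uncountable class. In general the answer is negative. For every prescribed plane wave, Wu and Yang \cite{WY} and, in the plane, Yin \cite{Yin} have constructed different analytic sound-soft obstacles with several components and the same pattern. Diao, Liu and Tao \cite{DLT} have given Lipschitz examples, both sound-soft and sound-hard. Hence even an exact retrieval of $u^\infty$ would not identify the target.

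We show that the reference point scatterer of \cite{JLZ} removes both obstructions, provided that its interaction with the target is kept. Our main result, Theorem \ref{main}, says that for every obstacle, a generic reference point $z$ with $|z|>3R$ and all but countably many strengths, one phaseless pattern determines $(D,\la)$ among all obstacles. To our knowledge, no theorem of this kind at a prescribed frequency is available for general sound-hard or impedance obstacles, even with phased data.

The phase is recovered by the principle of off-axis holography \cite{LU}, which was used for separated objects in \cite{LRJN,NS}, together with the uniqueness of far field splitting \cite{GHS}. The main work comes after this step. As the strength varies, the total field runs through a family $u+cv_z$, $c\in\C$, where $v_z$ is the Green function of the obstacle. We prove that the surfaces on which these fields, or their analytic continuations, satisfy a boundary condition cannot move with $c$. For this we transfer a local identity to infinity and treat the exponential $e^{ik(r-\theta\cdot x)}$ algebraically, in the manner of Liouville's theory of elementary functions \cite{Ros}. The surfaces that do not move are then excluded by varying $z$.

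Section \ref{Pre} introduces the system with a point scatterer, states the theorem and retrieves the phase. Section \ref{Fam} rules out moving surfaces. Section \ref{Uni} completes the proof, and Section \ref{Dis} discusses the hypotheses. Throughout, analytic means real analytic, and the dot product on $\C^n$ is bilinear.

\section{Preliminaries}\label{Pre}

\subsection{The scattering system with a point scatterer}

For $z\notin\ov D$ let $v_z=\Phi(\cdot,z)+v_z^s$ be the radiating Green function of $(D,\la)$. Its far field pattern is $v_z^\infty=e^{-ik\hx\cdot z}+v_z^{s,\infty}$. Place at $z$ a point scatterer of strength $\tau\in\C$. In Foldy's model \cite{Foldy}, which includes all multiple scattering, the total field is
\begin{equation}\label{foldy}
w=u^i+w_D+c\,\Phi(\cdot,z),\qquad c=\tau\big(u^i(z)+w_D(z)\big),
\end{equation}
where $w_D$ is a radiating solution outside $\ov D$ and $\B_\la w=0$ on $\pa D$. Equivalently,
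\begin{equation}\label{ctau}
w=u+cv_z,\qquad \big(1-\tau v_z^s(z)\big)c=\tau u(z).
\end{equation}
There is a unique solution for all $\tau$ with at most one exception. For an exceptional $\tau$, what follows applies to any solution that exists. The far field pattern of the system is $u^\infty_{D\cup\{z\}}=u^\infty+cv_z^\infty$.

\medskip
{\bf (IP2):\quad\em Determine $(D,\la)$ from $\big|u^\infty_{D\cup\{z\}}\big|$, for one $k$, one $\theta$, one $z$ and one $\tau$.}
\medskip

Recall that a set is {\em meagre} if it is a countable union of nowhere dense sets.

\begin{theorem}\label{main}
For every obstacle $(D,\la)$ there is a meagre set $\mathcal E\subset\R^n$ with the following property. For each $z\notin\mathcal E$ with $|z|>3R$ there is a countable set $\mathcal T_z\subset\C$ such that, if $\tau\notin\mathcal T_z$ and $(\tilde D,\tilde\la)$ is any obstacle with
\begin{equation}\label{data}
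\big|u^\infty_{\tilde D\cup\{z\}}\big|=\big|u^\infty_{D\cup\{z\}}\big|\quad\mbox{on a nonempty open subset of }\Sp^{n-1},
\end{equation}
then $\tilde D=D$ and $\tilde\la=\la$. If only obstacles $\tilde D$ with analytic boundary are admitted, $\mathcal E$ can be taken to have Lebesgue measure zero as well.
\end{theorem}

\subsection{Regular reference points}

We write $u^\infty(\cdot,\omega)$ for the pattern of $(D,\la)$ with incident direction $\omega$. The reciprocity relations \cite{CK} give $v_z^s(x)=v_x^s(z)$, $u^\infty(\hx,\omega)=u^\infty(-\omega,-\hx)$ and
\begin{equation}\label{farz}
v^{s,\infty}_{t\omega}=\gamma_ne^{ikt}t^{-m}\{u^\infty(\cdot,-\omega)+O(1/t)\}\quad\mbox{in }C^2(\Sp^{n-1}),\quad t\to\infty .
\end{equation}
The next lemma is classical. Its last part is the singular source argument of \cite{KK}.

\begin{lemma}\label{classical}
\begin{enumerate}[(1)]
\item $u^\infty(\theta)\ne0$.
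\item The patterns of any infinite set of incident directions span an infinite dimensional space.
\item Suppose that two obstacles, allowed here to be Lipschitz, have the same $v_z$ outside $B_R$ for all $z$ in a nonempty open subset of $\{|z|>R\}$. Then they occupy the same set.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The optical theorem gives $\Im u^\infty(\theta)\ge k|\gamma_n|^2\|u^\infty\|_{L^2}^2$. So $u^\infty(\theta)=0$ would imply $u=u^i$. But $u^i$ has no zeros and $\theta\cdot\nu$ is not constant on a component of $\pa D$, so $\B_\la u^i\not\equiv0$.

(2) A combination of plane waves whose scattered field vanishes satisfies the boundary condition. It therefore belongs to the finite dimensional kernel of the interior problem in $D$.

(3) Let $G$ be the unbounded component of the common exterior. By analyticity the two functions $v_z^s(x)$ agree for $x,z\in G$. If the sets differ, there is a point $p\in\pa G$ on the boundary of one of them, say $(D_1,\la_1)$, and outside the closure of the other. Then $\B_{\la_1}\Phi(x,z)=-\B_{\la_1}v_z^s(x)$ is uniformly bounded for almost all $x\in\pa D_1$ near $p$ and all $z\in G$ near $p$. This fails for $z=x+t\nu(x)$, $t\downarrow0$.
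\end{proof}

Let $|z|>R$ and put $g:=u^\infty/v_z^\infty$. Since $v_z$ is singular at $z$, the function $g$ is not constant. Functions on the sphere are always extended to be homogeneous of degree zero. For $n=3$ we use spherical coordinates $(r,\vt,\phi)$ with pole $\theta$, and we write $\pa_e:=e_\phi\cdot\nabla=(\sin\vt)^{-1}\pa_\phi$ on $\Sp^2$. We call $z$ {\em regular} if the following conditions hold. The last two are imposed only for $n=3$.
\begin{itemize}
\item[(R1)] $u(z)\ne0$, and $u^\infty$, $v_z^{s,\infty}$ are linearly independent.
\item[(R2)] $\nabla g\cdot\nabla g\not\equiv0$ and $\nabla g\times\nabla\big[(\theta\cdot\nabla g)^2/(\nabla g\cdot\nabla g)\big]\not\equiv0$.
\item[(R3)] On each meridian with rational $\phi$, the functions $v_z^\infty$, $\pa_ev_z^\infty$ are linearly independent modulo $V_\phi:={\rm span}\{u^\infty,\pa_eu^\infty\}$.
\end{itemize}

\begin{lemma}\label{regular}
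The points that are not regular form a meagre set of measure zero.
\end{lemma}

\begin{proof}
Each of these countably many conditions is implied by the nonvanishing of an analytic function of $z$, which is $u(z)$, a Gram determinant, or a numerator in (R2) at a fixed $\hx$. So it suffices to satisfy each condition at one point. We take $z=t\omega$ with $t$ large. For (R1) we use \eqref{farz} and Lemma \ref{classical}(2).

For (R2) take $\omega\perp\theta$. Where $u^\infty\ne0$, \eqref{farz} gives
\[
Y:=\nabla g/(iktg)=\nabla(\omega\cdot\hx)+O(1/t).
\]
The derivatives of the remainder are $O(1)$. They are $O(1/t)$ in the direction $\hx\times\omega$, along which $z\cdot\hx$ is constant. Hence the derivative of $(\theta\cdot Y)^2/(Y\cdot Y)$ along $\hx\times Y$ tends to the derivative of $(\theta\cdot\hx)^2(\omega\cdot\hx)^2/(1-(\omega\cdot\hx)^2)$ along $\hx\times\omega$. This limit is not identically zero.

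For (R3) fix the meridian. By reciprocity and Lemma \ref{classical}(2) there is an $\omega$ such that the restriction of $u^\infty(\cdot,-\omega)$ is not in $V_\phi$. This is an open condition, so we may assume $0<|\omega\cdot e_\phi|<1$. By \eqref{farz},
\[
e^{-ikt}(\pa_e+ikz\cdot e_\phi)v_z^\infty\longrightarrow ik\gamma_3(\omega\cdot e_\phi)\,u^\infty(\cdot,-\omega)
\]
in $L^2$ of the meridian. On the other hand, $v_z^\infty\to0$ weakly and $|v_z^\infty|\to1$. So the Gram determinant of the two functions modulo $V_\phi$ has a positive limit.
\end{proof}

\subsection{Phase retrieval}

\begin{lemma}\label{phase}
Let $z$ be regular and $|z|>3R$. Except for at most three values of $c$, one of which is $0$, \eqref{data} implies that the two total fields coincide outside $B_R$.
\end{lemma}

\begin{proof}
Let $F=u^\infty+cv_z^{s,\infty}$ be the pattern of $w_D$. Its modulus is constant for at most two values of $c$. Indeed, three such patterns would satisfy $F_3=\alpha F_1+\beta F_2$ with $\alpha\beta\ne0$. Then $F_1/F_2$ would lie on two circles with different centres and so be constant, against (R1). We exclude these values and $c=0$.

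By analyticity \eqref{data} holds on the whole sphere. We have
\[
\big|u^\infty_{D\cup\{z\}}\big|^2=\big(|c|^2+|F|^2\big)+\ov c\,Fe^{ik\hx\cdot z}+c\,\ov Fe^{-ik\hx\cdot z}.
\]
The pattern radiated by a compactly supported source is its Fourier transform at $k\hx$. Hence the three terms are radiated by sources compactly supported in the disjoint balls $B_{2R}$, $B_R-z$ and $B_R+z$. Such a splitting is unique: if three patterns of this kind add up to zero, Rellich's lemma extends each of the three fields to an entire radiating solution, which must vanish. Therefore, with tildes referring to $\tilde D$,
\[
\ov{\tilde c}\,\tilde F=\ov c\,F,\qquad |\tilde c|^2+|\tilde F|^2=|c|^2+|F|^2 .
\]
The first identity gives $\tilde F=\kappa F$ with a constant $\kappa$. The second gives $|\kappa|=1$, because $|F|$ is not constant. Thus $\tilde c=\kappa c$, and $w_{\tilde D}=\kappa w_D$ outside $B_R$. Comparing the relations \eqref{foldy} for the two obstacles, we find $(1-\kappa)\tau u^i(z)=0$. So $\kappa=1$.
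\end{proof}

\section{Families of boundary surfaces}\label{Fam}

A second obstacle may lie inside $D$, so we must also consider analytic continuations of the fields. A {\em chain} is a finite sequence of open balls in $B_{2R}$ with rational centres and radii, each meeting the next, the first lying outside $\ov{B_R}$. There are countably many chains. From now on $|z|>3R$, and the letters $u$, $v_z$ also denote continuations along a chain.

Suppose that a solution $w$ satisfies
\begin{equation}\label{B}
\B_\la w=0
\end{equation}
on an oriented $C^2$ hypersurface in its domain, with a constant $\la\in\C\cup\{\infty\}$. If $\la\ne\infty$, the vector $T:=\nabla w+\la w\nu$ is tangential. Differentiate \eqref{B} along $\ov T$. The second fundamental form is real and symmetric, so its value at $(\ov T,T)$ is real, and we obtain
\begin{equation}\label{F}
\Im\big\{\nu\cdot(\nabla^2w)\ov T+\la|T|^2\big\}=0 .
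\end{equation}
Neither equation contains derivatives of $\nu$. For $\la=\infty$ we regard \eqref{F} as void.

We say that $u$ is {\em axisymmetric} if $n=3$ and $u$ is invariant under the rotations about some line parallel to $\theta$. The purpose of this section is the following theorem.

\begin{theorem}\label{nofamily}
Let $z$ be regular, and let $u$ and $v=v_z$ be continued along the same chain to a ball $O$. Let $\nu:O\to\Sp^{n-1}$ and $c:O\to\C$ be analytic, and let $\la:O\to\C$ be analytic or $\la\equiv\infty$. Assume that $\nabla c$ and $\nabla\la$ are parallel to $\nu$. Assume also that at each $x\in O$ the function $w=u+c(x)v$ satisfies \eqref{B} and \eqref{F} with $\nu(x)$ and $\la(x)$. Then $c\equiv0$, $\la\equiv0$ and $u$ is axisymmetric.

If $c\equiv0$ is assumed, the conclusion holds without any hypothesis on $z$ or $v$.
\end{theorem}

For the last assertion one omits $v$ from the argument below. Whenever $w$ or $\sigma:=u^s+cv$ is differentiated, $c$ is held fixed.

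\subsection{Expansions at infinity}

We may assume $0\notin O$. Put
\[
a:=e^{-ikr}v,\quad b:=e^{-ikr}u^s,\quad E:=e^{ik(r-\theta\cdot x)},\quad f:=b+ca,\quad \mu:=\la/(ik),
\]
so that $w=u^i(1+Ef)$. Near infinity we have $a\sim r^{-m}\sum_{j\ge0}a_j(\hx)r^{-j}$, and likewise for $b$. The coefficients are analytic, $a_0=\gamma_nv_z^\infty$ and $b_0=\gamma_nu^\infty$, and the expansions can be differentiated term by term. Let $\mathscr R$ be the algebra generated by the coordinates, $r^{\pm1/2}$ and all derivatives of $a,b,\ov a,\ov b$.

\begin{lemma}\label{watson}
An element of $\mathscr R$ vanishes on $O$ if and only if its expansion at infinity is zero.
\end{lemma}

\begin{proof}
By analytic continuation, it vanishes on $O$ if and only if it vanishes near infinity. For $n=3$ the expansions converge, by the Atkinson--Wilcox theorem, and we are done.

Let $n=2$. An expansion in integer powers of $1/r$ is of Gevrey order one if the remainder after $N$ terms is at most $C^{N+1}N!\,|r|^{-N}$. Such expansions are preserved under products and convergent changes of the variable $1/r$. A holomorphic function whose Gevrey expansion of order one is zero, on a sector of opening greater than $\pi$, vanishes identically (Watson's lemma; see \cite[Chapter 4]{Balser}).

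Hankel's expansion of $t^{1/2}e^{-it}H_0^{(1)}(t)$ is of Gevrey order one for $|\arg t|\le7\pi/8$ \cite[Chapter 7]{Olver}. Near infinity, a radiating solution $U$ is a superposition of the $\Phi(\cdot,y)$ with bounded $y$, and $|r\hx-y|-r$ is holomorphic in $1/r$. Hence, for fixed $\hx$, the function $r^{1/2}e^{-ikr}U(r\hx)$ and its conjugate extend to $|\arg r|<3\pi/4$, $|r|>r_0$, with expansions of Gevrey order one. The derivatives of $U$ are again radiating solutions. On each ray an element of $\mathscr R$ therefore has the form $r^N(F_1+r^{1/2}F_2)$, where $F_1,F_2$ have such expansions. Watson's lemma applies to $F_1$ and $F_2$.
\end{proof}

Let $\sL$ be the field of quotients of complex valued analytic functions on $O$, and let $\mathscr A\subset\sL$ be the field of quotients of $\mathscr R$. Let $\sL_1$ consist of the elements of $\sL$ that are algebraic over $\mathscr A(c,\ov c,\mu,\ov\mu)$. If $\la\equiv\infty$, we omit $\mu$ and $\ov\mu$. The functions $c$ and $\mu$ exist only on $O$, but we can assign expansions to them as follows.

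Adjoin four indeterminates $t_j$ to the field of quotients of analytic functions on $\Sp^{n-1}$, and let $\mathscr M$ be the algebraic closure. Let $\sP$ be the field of formal Puiseux series in $1/r$ over $\mathscr M$. It is algebraically closed. Let $\pa=(\pa_1,\dots,\pa_n)$ be the termwise gradient in $x$ on $\sP$, with $\pa t_j=0$. The {\em degree} of a series is its highest exponent of $r$. In $\sP$ the symbols $O$ and $o$ refer to degrees, and $\pa$ lowers the degree by at least one. Any finitely many elements of $\mathscr M$ can be realized as analytic functions on a small connected open subset of $\Sp^{n-1}\times\C^4$. After fixing a generic value of $(t_j)$, we may treat them as functions of $\hx$. Those annihilated by $\pa$ are then constants.

Lemma \ref{watson} embeds $\mathscr A$ in $\sP$, with $\nabla$ corresponding to $\pa$. Choose a transcendence basis of $\sL_1$ over $\mathscr A$ among $c,\ov c,\mu,\ov\mu$, send its members to distinct $t_j$, and extend this to an embedding $\sL_1\subset\sP$. The embedding need not commute with conjugation. Derivations extend uniquely to algebraic extensions, so $\pa$ preserves $\sL_1$. We record four properties.
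\begin{itemize}
\item[(P1)] For $F\in\sL_1$, the vector $\nabla F-\pa F$ is parallel to $\nu$. Indeed, if $\xi\in\sL^n$ and $\xi\cdot\nu=0$, the derivations $\xi\cdot\nabla$ and $\xi\cdot\pa$ agree on $\mathscr A$ and on the transcendence basis, and hence on $\sL_1$. In particular, $\pa p$ is parallel to $\nu$ for $p=c,\ov c,\mu,\ov\mu$.
\item[(P2)] If a nonzero vector $\xi\in\sL_1^n$ is parallel to $\nu$, then $\nu\in\sL_1^n$. Indeed, $\xi=\kappa\nu$ with $\kappa^2=\xi\cdot\xi$, so $\kappa\in\sL_1$.
\item[(P3)] If $\pa p$ is parallel to a vector $\nu_0+o(1)$ with $0\ne\nu_0\in\mathscr M^n$, then the gradient of the leading term of $p$ is parallel to $\nu_0$.
\item[(P4)] Unless $c=-g+o(1)$, the leading terms of $b$ and $ca$ do not cancel. Then $f\ne0$, and the vector $P:=\nabla\sigma/(ik\sigma)$ and its Jacobian matrix $P'$, taken with $c$ fixed, satisfy
\[
P=\hx+\frac{\nabla b+c\nabla a}{ikf}=\hx+O(r^{-1}),\qquad rP'=I-\hx\hx^{\top}+O(r^{-1}).
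\]
\end{itemize}

\subsection{Proof of Theorem \ref{nofamily}}

{\bf Step 1. $E$ is transcendental over $\sL_1$.}
Otherwise $E\in\sL_1$. By (P1), the vector
\[
(\nabla E-\pa E)/E=ik(\hx-\theta)+O(r^{-1})
\]
is parallel to $\nu$. By (P2),
\[
\nu=\nu_0+O(r^{-1}),\qquad \nu_0=\frac{\hx-\theta}{2s},\qquad s=\pm\frac{|\hx-\theta|}{2},\qquad \nu_0\cdot\hx=-\nu_0\cdot\theta=s .
\]
Let $p$ be one of $c,\ov c,\mu,\ov\mu$, nonzero and of degree $\beta$. Write its leading term as $\kappa(rs^2)^\beta$ with $\kappa\in\mathscr M$. Since $\nabla(rs^2)=(\hx-\theta)/2$, (P3) shows that $\nabla\kappa$ is parallel to $\hx-\theta$. It is also orthogonal to $\hx$, so $\kappa$ is constant. As $g$ is not constant, (P4) applies, and so does its analogue for $\ov f=\ov b+\ov c\,\ov a$. The leading term of $f\ov f$ is therefore
\[
r^{1-n}(rs^2)^{\alpha}F_1F_2,
\]
where $\alpha\ge0$, $F_1$ is a linear combination of $a_0,b_0$, and $F_2$ is a linear combination of $\ov{a_0},\ov{b_0}$.

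Equation \eqref{B} says that $Ef=-1$ if $\la\equiv\infty$, and otherwise that
\[
Ef=-\frac{\nu\cdot\theta+\mu}{\nu\cdot P+\mu}.
\]
So the leading term of $Ef$ is $1$, $-1$ or $(s-\kappa)/(s+\kappa)$ with a constant $\kappa$. The conjugate equation gives the same alternatives for $E^{-1}\ov f$. Multiplying, we obtain $\alpha=n-1$ and
\[
s^{2(n-1)}F_1F_2=q(s),\qquad q\mbox{ rational},\quad q(0)=\pm1 .
\]
This identity extends analytically to $\Sp^{n-1}\setminus\{\theta\}$. Its left side tends to zero as $\hx\to\theta$, which is a contradiction.

It follows that $1+Ef\ne0$, and so $\la\not\equiv\infty$. Suppose that one of $\pa c,\pa\mu,\pa\ov\mu$ is nonzero. Then $\nu\in\sL_1^n$ by (P2). Now \eqref{B} is linear in $E$ with coefficients in $\sL_1$, and both coefficients must vanish. We have proved:
\begin{equation}\label{split}
\mbox{either}\quad\pa c=\pa\mu=\pa\ov\mu=0,\quad\mbox{or}\quad \nu\in\sL_1^n,\ \ \mu=\ov\mu=-\nu\cdot\theta,\ \ \B_\la\sigma=0 .
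\end{equation}

\medskip\noindent
{\bf Step 2. The cancellation in (P4) does not occur.}
Suppose that $c=-g+o(1)$. Then the second alternative in \eqref{split} holds. Moreover $\nabla g\cdot\nabla g\ne0$, by (R2) if $n=3$ and because $g$ is not constant if $n=2$. Hence $\nu=\nu_0+o(1)$ with $\nu_0$ parallel to $\nabla g$, and
\[
\mu^2=(\theta\cdot\nabla g)^2/(\nabla g\cdot\nabla g)+o(1).
\]
For $n=3$ this contradicts (R2), since $\pa(\mu^2)$ is parallel to $\pa c$.

Let $n=2$, so that $\nu_0=\pm\hx^\perp$. The function $\nu\cdot\theta=-\mu$ is constant along the curves in $O$ orthogonal to $\nu$. These curves are therefore segments, on each of which $c$, $\la$, $\nu$ and $d:=\nu\cdot x$ are constant. By (P1) and (P3), $d=d_0+o(1)$ with $d_0\in\mathscr M$.

Fix the values of $c,\la,\nu,d$ belonging to one segment. Then $W:=\nu\cdot\nabla\sigma+\la\sigma$ solves the Helmholtz equation and vanishes on the segment, so it is odd with respect to it. Let $J=(x-d\nu)^\perp\cdot\nabla$ be the generator of the rotations about the point $d\nu$, which lies on the same line. Then $J^{2j}W=0$ on the segment for all $j\ge0$.

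The function $J^{2j}W$ is a polynomial in $c,\la,\nu,d$ whose coefficients are continuations of radiating solutions. Thus $e^{-ikr}J^{2j}W=0$ is an identity in $\sL_1$. Since $c,\la,\nu,d$ are $O(1)$, the coefficient of $r^{-1/2}$ is found by replacing them with their terms of degree zero, and the radiating solutions with their patterns. The result is that, for $\hx$ in an arc, all even angular derivatives of
\[
\hat y\longmapsto e^{ikd_0\nu_0\cdot\hat y}\;\nu_0\cdot(\hat y-\theta)\;\big(b_0(\hat y)-g(\hx)a_0(\hat y)\big)
\]
vanish at $\hat y=\hx$. Here $d_0$ and $\nu_0$ are evaluated at $\hx$. This analytic function is therefore odd about $\hx$. It vanishes at $\theta$, and hence at the mirror image of $\theta$. In terms of the oriented angle $\vt$ from $\theta$, this says that $g(2\vt)=g(\vt)$ on an arc, and so identically. By Lemma \ref{classical}(1), $1/g$ is analytic at $\vt=0$. So $g$ is constant, a contradiction.

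\medskip\noindent
{\bf Step 3. Evaluation at $E=\infty$.}
Put $Q:=\nabla w/(ikw)=(\theta+EfP)/(1+Ef)$, and let $Q'$ be its Jacobian matrix with $c$ fixed. The expression in braces in \eqref{F} equals $k^2|w|^2\,\nu\cdot Q'(\ov Q+\ov\mu\nu)$. So \eqref{B} and \eqref{F} read
\[
\nu\cdot Q=-\mu,\qquad \nu\cdot\ov Q=-\ov\mu,\qquad \nu\cdot Q'(\ov Q+\ov\mu\nu)=\nu\cdot\ov{Q'}(Q+\mu\nu).
\]
As rational functions of $E$ over $\sL_1$, the quantities $Q,Q',\ov Q,\ov{Q'}$ take the values $P,P',\theta,0$ at $E=\infty$. The Gram determinant $G$ of $Q$ and $\ov Q$ takes the nonzero value $\sin^2\vt+O(r^{-1})$ there.

The first two equations determine the component $\nu_\parallel$ of $\nu$ in the span of $Q$ and $\ov Q$, by division by $G$. For $n=3$ the remaining component is $\kappa\,Q\times\ov Q$, with $\kappa^2G=1-\nu_\parallel\cdot\nu_\parallel$. Hence $\nu$ can be expanded as a Puiseux series in $1/E$ over $\sP$ with no positive power of $E$. Its constant term $\nu_*\in\sP^n$ satisfies
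\begin{equation}\label{star}
\nu_*\cdot\nu_*=1,\qquad\nu_*\cdot P=-\mu,\qquad\nu_*\cdot\theta=-\ov\mu,\qquad\nu_*\cdot P'(\theta+\ov\mu\nu_*)=0 .
\end{equation}
In the second alternative of \eqref{split} we have $\nu_*=\nu$. So in both alternatives $\pa c$, $\pa\mu$ and $\pa\ov\mu$ are parallel to $\nu_*$.

\medskip\noindent
{\bf Step 4. $\la\equiv0$ and $n=3$.}
Suppose that $\mu\ne0$. By \eqref{split}, $\mu$ and $\ov\mu$ have the same degree $\beta$. Put $\beta_+=\max(\beta,0)$. Solving the first three equations of \eqref{star} as in Step 3 gives $\nu_*=O(r^{\beta_+})$. The last equation and (P4) then give
\begin{equation}\label{mu}
\mu(\cos\vt-\mu\ov\mu)=O(r^{3\beta_+-1}).
\end{equation}
This excludes $\beta>0$. Hence $\nu_*=\nu_0+o(1)$, with $\nu_0\cdot\nu_0=1$ and $\nu_0\cdot\hx=-\mu+o(1)$.

If $\beta=0$, then $\nu_0\cdot\hx\ne0$. The gradients of the leading terms of $\mu$ and $\ov\mu$ are orthogonal to $\hx$, so they vanish by (P3). By \eqref{mu}, $\cos\vt$ would be constant, which is false. If $\beta<0$, then $\nu_0\cdot\hx=0$, while the leading term of $\mu$ has a nonzero radial derivative. This contradicts (P3).

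Thus $\mu=\ov\mu=0$, and $\nu_*=\nu_0+o(1)$ with $\nu_0$ orthogonal to $\hx$ and $\theta$. This forces $n=3$ and $\nu_0=\pm e_\phi$.

\medskip\noindent
{\bf Step 5. $c\equiv0$.}
Take cylindrical coordinates $(\varrho,\phi,x_3)$ with $x_3=\theta\cdot x$. Since $\pa c$ is parallel to $\nu_*$, we have $\pa_3c=0$, and so $P'\theta=\pa_3P$. If $c\ne0$, then by (P3) its leading term is a nonzero function $c_0$ of $\phi$ alone. If $c=0$ we put $c_0=0$.

By \eqref{star}, the vectors $\theta$, $P$ and $\pa_3P$ are orthogonal to $\nu_*$, and hence linearly dependent. This means that $\pa_3$ annihilates
\[
ik\varrho\,\frac{P\cdot e_\phi}{P\cdot e_\varrho}=\chi+o(1),\qquad \chi:=\frac{\pa_eb_0+c_0\,\pa_ea_0}{b_0+c_0a_0}.
\]
So $\chi$, like $c_0$, is constant along meridians. By (R3), $c_0$ vanishes for rational $\phi$. Hence $c_0=0$ and $c\equiv0$.

\medskip\noindent
{\bf Step 6. $u$ is axisymmetric.}
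We now know that $\chi=\pa_eb_0/b_0$ is independent of $\vt$. Since $b_0(\theta)\ne0$, letting $\vt\to0$ gives $\chi=-ik\,x_*\cdot e_\phi$ for a fixed $x_*\in\C^3$ orthogonal to $\theta$. Thus $e^{ikx_*\cdot\hx}b_0$ is independent of $\phi$. If $x_*$ is real, this is a multiple of the pattern of $u^s(\cdot+x_*)$, and Rellich's lemma finishes the proof. So it remains to show that $\Re\chi=0$, that is, $\pa_\phi|b_0|^2=0$.

For $\la=0$, \eqref{B} and \eqref{F} say that $\nabla u$, $\nabla\ov u$ and their Lie bracket are orthogonal to $\nu$. Put $X:=\nabla u/(iku^i)=\theta+Y$. Then $\det(X,\ov X,[X,\ov X])=0$ on $O$, and hence near infinity. Along a ray with $\sin\vt\ne0$, the components of $Y$ in the basis $\pa_\varrho,\pa_\phi,\pa_3$ are
\[
Y^\varrho=\frac{Eb_0\sin\vt}{r}+O(r^{-2}),\qquad Y^\phi=\frac{E\,\pa_\phi b_0}{ikr^3\sin^2\vt}+O(r^{-4}),\qquad Y^3=O(r^{-1}).
\]
In each component, $[X,\ov X]=ik(1-\cos\vt)(Y+\ov Y)$ up to terms smaller by a factor $1/r$. In this basis we obtain
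\[
\det(X,\ov X,[X,\ov X])=\frac{2(1-\cos\vt)}{r^4\sin\vt}\,\pa_\phi|b_0|^2+O(r^{-5}).
\]
Hence $\pa_\phi|b_0|^2=0$, and Theorem \ref{nofamily} is proved.\qed

\section{Uniqueness for the inverse problem}\label{Uni}

\subsection{Countably many boundary surfaces}

If $u$ is axisymmetric, its axis is unique, because $u^s$ is not invariant under translations. We then denote by $K$ the vector field generating the rotations, and we call a nonempty open part of a plane through the axis an {\em axial piece}. If $u$ is not axisymmetric, there are no axial pieces.

A {\em wall} is an oriented $C^2$ graph $\Sigma$ that divides an open coordinate box with rational vertices into two parts, together with a chain. The last ball of the chain lies in the part $\Sigma^+$ into which $\nu$ points. A solution {\em reaches} the wall if its continuation along the chain extends to $\Sigma^+$ and is $C^1$ up to $\Sigma$. By unique continuation, such a solution is determined by its Cauchy data on $\Sigma$. A {\em subwall} is obtained by shrinking the box and prolonging the chain within $\Sigma^+$.

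We use two facts from \cite{BM}. The projection of an analytic set along a compact factor is closed and subanalytic. A subanalytic set, and likewise its intersection with a line, is a locally finite union of connected analytic submanifolds.

\begin{lemma}\label{count}
In the following statements $\la$ is a constant in $\C\cup\{\infty\}$.
\begin{enumerate}[(1)]
\item Let $u$ be continued to a domain $G$. For each $\la$ there is a relatively closed subanalytic set $\mathcal S_\la\subset G$ of measure zero that contains every $C^2$ hypersurface in $G$, without axial pieces, on which $\B_\la u=0$.
\item There is a countable family $\sW$ of walls with this property: every wall without axial pieces that $u$ reaches, with $\B_\la u=0$ for some $\la$, has a subwall in $\sW$.
\item For regular $z$ there is a countable family $\sW_z$ of walls with this property: every wall across which $u$ and $v_z$ continue analytically, with $\B_\la(u+cv_z)=0$ for some $\la$ and some $c\ne0$, has a subwall in $\sW_z$.
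\end{enumerate}
\end{lemma}

\begin{proof}
For constants $p=(c,\la)$, let $\mathcal S(p)$ be the set of points at which \eqref{B} and \eqref{F}, with $w=u+cv_z$, have a solution $\nu\in\Sp^{n-1}$. It is closed and subanalytic. If it has positive measure, Sard's theorem on the strata of the set of solutions $(x,\nu)$ gives an analytic solution $\nu(x)$ on some ball. By Theorem \ref{nofamily}, this can happen only in the {\em exceptional case}, in which $p=(0,0)$ and $u$ is axisymmetric.

(1) Outside the exceptional case take $\mathcal S_\la=\mathcal S(0,\la)$. In the exceptional case take $\mathcal S_0=\{\nabla u\times\nabla\ov u=0\}$. This is a proper analytic subset, since $X\times\ov X=\theta\times(\ov Y-Y)+O(r^{-2})$ at infinity, in the notation of Step 6. Off $\mathcal S_0$, the vectors $\nabla u$ and $\nabla\ov u$ are independent and orthogonal to both $K$ and $\nu$. So a Neumann surface that leaves $\mathcal S_0$ has an axial piece.

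(2), (3) First consider hypersurfaces inside the last ball $O$ of a chain. For (3) let $p$ range over the manifold $\Pi=(\C\setminus\{0\})\times\C$ or $\Pi=(\C\setminus\{0\})\times\{\infty\}$. For (2) let $\Pi=\{0\}\times\C$ or $\Pi=\{(0,\infty)\}$. We remove the exceptional value from $\Pi$, because it is covered by the countably many strata of $\mathcal S_0$.

The subanalytic set $\{(x,p)\in O\times\Pi:x\in\mathcal S(p)\}$ is a countable union of analytic submanifolds on which the projection to $\Pi$ has constant rank. By the rank theorem we may take them in the form
\[
\{(\psi(y,p),p):y\in B,\ p\in\Pi'\}.
\]
Here $\Pi'\subset\Pi$ is an analytic submanifold, $\psi$ is analytic, each $\psi(\cdot,p)$ is an embedding, and $B$ is a ball of dimension at most $n-1$.

Let $\Sigma$ satisfy \eqref{B} with parameter $p$. By Baire's theorem an open part of $\Sigma$ lies in one of the sets $\psi(B,p)$. Then $\dim B=n-1$, and by analyticity \eqref{B} holds on all of $\psi(B,p)$, for one of its two orientations. The $p\in\Pi'$ with this property form an analytic set, and so a countable union of analytic submanifolds $\Pi''$, possibly points.

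On $B\times\Pi''$ the map $\psi$ has rank $n-1$ everywhere. Otherwise there would be an analytic arc $p(t)$ in $\Pi''$ such that $(y,t)\mapsto\psi(y,p(t))$ is a local diffeomorphism. The normals and the parameters of these hypersurfaces would then be functions $\nu,c,\la$ of $x$ forbidden by Theorem \ref{nofamily}. Hence $\psi(B\times\Pi'')$ is covered by countably many hypersurfaces. Since there are countably many chains and boxes, this proves (3). It also proves (2) for the walls across some point of which $u$ continues analytically.

The remaining walls in (2) are themselves countable. Indeed, take two of them with the same box, chain, graph direction and orientation. The intersection of the two sets $\Sigma^+$ is connected, so the two continuations of $u$ agree on it. If the graphs were different, $u$ would continue across a point of one of them.
\end{proof}

We may assume that each wall in $\sW$ or $\sW_z$ itself satisfies the hypothesis of (2) or (3). On a wall in $\sW$ the value of $\la$ is unique, because the Cauchy data of $u$ do not vanish. These values form a countable set $\Lambda$.

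\subsection{Varying the scattering strength}

Call a wall {\em persistent} if $u$ and $v_z$ reach it and there are three different numbers $c_j$, and constants $\la_j$, with $\B_{\la_j}(u+c_jv_z)=0$ on it. If two of the $\la_j$ are equal to $\la$, then
\begin{equation}\label{common}
\B_\la u=\B_\la v_z=0,
\end{equation}
and no $u+cv_z$ satisfies the condition with a different constant. If the $\la_j$ are all different, the three relations are linearly independent, and
\begin{equation}\label{rankone}
\dim{\rm span}\{u,\ \pa_\nu u,\ v_z,\ \pa_\nu v_z\}=1\quad\mbox{on the wall}.
\end{equation}
In both cases $\B_\la u=0$ for some $\la\in\C\cup\{\infty\}$.

On a fixed wall, \eqref{rankone} confines the Cauchy data of $v_z$ to a two dimensional space. The $v_z$ are linearly independent, so this holds for at most two points $z$. Let $\mathcal E_0$ consist of the points that are not regular and of the countably many $z$ for which \eqref{rankone} holds on a wall in $\sW$. It is meagre and has measure zero. By Lemma \ref{count}(2),
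\begin{equation}\label{persist}
\begin{array}{c}
\mbox{if $z\notin\mathcal E_0$, then \eqref{common} holds, with $\la\in\Lambda$,}\\
\mbox{on every persistent wall without axial pieces.}
\end{array}
\end{equation}

For $z\notin\mathcal E_0$ let $\mathcal C_z$ be the set of the following values of $c$.
\begin{enumerate}[(a)]
\item The values excluded in Lemma \ref{phase}.
\item The values for which $u+cv_z$ continues along some chain along which $u$ and $v_z$ do not both continue. There is at most one for each chain.
\item The values for which $\B_\la(u+cv_z)=0$, with some $\la$, on a wall in $\sW_z$ that is not persistent. There are at most two for each wall.
\end{enumerate}
Thus $\mathcal C_z$ is countable. We call an obstacle $(\tilde D,\tilde\la)$ with $\tilde D\ne D$ a {\em competitor for $c$} if its field $\tilde u+c\tilde v_z$ equals $u+cv_z$ outside $B_R$.

We group the possible competitors into classes. Let $\Gamma$ be the boundary of a smooth obstacle, with normal $\nu_\Gamma$ extended as a constant along the normal lines. The {\em class} $\mathcal K=\mathcal K(\Gamma,\epsilon)$ consists of the functions $h:\Gamma\to[-\epsilon,\epsilon]$ with Lipschitz constant at most $\epsilon$. Let $D(h)$ be the bounded open set with boundary $\{y+h(y)\nu_\Gamma(y):y\in\Gamma\}$, and let $\Omega(h)$ be its connected exterior. We require $\epsilon$ to be so small that, for all $h\in\mathcal K$,
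\begin{itemize}
\item the boundary lies in a tubular neighbourhood of $\Gamma$ inside $B_R$;
\item its normals make an angle of at most $\pi/8$ with $\nu_\Gamma$;
\item $D(h)\ne D$.
\end{itemize}
By the separability of $C^2$ we can fix countably many classes such that every $\tilde D\ne D$ equals $D(h)$ for a $C^2$ function $h$ in one of them. Each class is closed under suprema. We regard $\tilde\la$ as a locally constant function on $\Gamma$.

If $h$ is the maximum of finitely many $C^2$ functions $h_j$, call $j$ {\em active} where $h_j=h$. The set of active indices is locally constant on a dense open set. At a point where $h$ is differentiable, all active $h_j$ have the same gradient. Consequently,
\begin{equation}\label{limit}
\begin{array}{c}
\mbox{a closed condition on $(x,\nu)$ that holds on a dense open subset of $\pa D(h)$}\\
\mbox{holds wherever $h$ is differentiable.}
\end{array}
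\end{equation}

\begin{lemma}\label{three}
Let $z\notin\mathcal E_0$, and let $c_1,c_2,c_3\notin\mathcal C_z$ be different. Suppose that they have competitors $(D(h_j),\la_j)$ in one class, and put $h=\max_jh_j$. Then $u$ and $v_z^s$ extend to $\Omega(h)$ and are $C^{1,1/2}$ up to the boundary, and $\pa D(h)$ has no axial piece. Moreover, a dense subset of $\pa D(h)$ is covered by walls on each of which \eqref{common} holds with a constant that belongs to $\Lambda$ and equals one of the $\la_j$ there.
\end{lemma}

\begin{proof}
The three total fields $w_j$ are defined on $\Omega(h)\setminus\{z\}$ and equal $u+c_jv_z$ outside $B_R$. Their linear combinations give the extensions.

Consider a small wall in $\pa D(h)$, with its chain in $\Omega(h)$, on which the active indices do not change. If all three are active, the wall is persistent. Otherwise let $j$ be active and $l$ inactive. Then $w_l$ is analytic across the wall, and by (b) so are $u$ and $v_z$. Since $\B_{\la_j}(u+c_jv_z)=0$ there, the wall has a subwall in $\sW_z$, which is persistent by (c). Thus persistent walls cover a dense subset of $\pa D(h)$. By \eqref{persist}, it remains to exclude axial pieces.

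Let $u$ be axisymmetric. At each point of a persistent wall, $K$ is tangential or normal. Otherwise the rotations would continue $u$ across a small part of the wall that has no axial piece. The rotated copies of this part would fill an open subset of some $\mathcal S_\la$, which is impossible. By \eqref{limit}, $K$ is tangential or normal at almost every point of $\pa D(h)$.

Suppose that $\pa D(h)$ has a piece in an open half-plane $H$ bounded by the axis. Let $A$ be the set of points of $H\cap\pa D(h)$ at which $\nu_\Gamma$ makes an angle of at most $\pi/8$ with the line $\R K$. It is nonempty and closed in $H$. Near a point of $A$, the field $K$ is uniformly transversal to $\pa D(h)$, and hence normal to it almost everywhere. So there $\pa D(h)$ is a Lipschitz graph $\phi=\phi(\varrho,x_3)$ about the axis with zero gradient, and it coincides with $H$. The angle condition in the definition of a class now shows that $A$ is open in $H$. Thus $A=H$, which is impossible since $D(h)$ is bounded.
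\end{proof}

Let $\mathcal K$ be one of the classes and $N\in\mathbb N$. Let $\ell:\Gamma\to\Lambda$ be locally constant, with $\Im\ell\ge0$ or $\ell=\infty$. Denote by $Z(\mathcal K,\ell,N)$ the set of $z$ for which there is a maximum $h_z$ of three $C^2$ functions in $\mathcal K$ with the following properties.
\begin{itemize}
\item $u$ and $v_z$ extend to $\Omega(h_z)\cap B_{2R}$ with $C^{1,1/2}$ norms at most $N$.
\item $\B_\ell u=\B_\ell v_z=0$ on $\pa D(h_z)$ wherever $h_z$ is differentiable.
\item $\pa D(h_z)$ has no axial piece.
\end{itemize}
There are countably many of these sets.

\begin{lemma}\label{strength}
If $z\notin\mathcal E_0$ and uncountably many $c$ have a competitor, then $z$ lies in some $Z(\mathcal K,\ell,N)$.
\end{lemma}

\begin{proof}
Uncountably many $c\notin\mathcal C_z$ have a competitor $(D(h_c),\la_c)$ in the same class. By Lemma \ref{three}, on each component of $\Gamma$ at least one of any three $\la_c$ has its value in $\Lambda$. So all but finitely many $\la_c$ take all their values in the countable set $\Lambda$. Three of them therefore equal the same function $\ell$. Apply Lemma \ref{three} and \eqref{limit} to these three.
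\end{proof}

\subsection{Varying the reference point}

The surface $\pa D(h_z)$ may depend on $z$ in an arbitrary way. We replace these surfaces by their envelope.

\begin{lemma}\label{position}
Each set $Z(\mathcal K,\ell,N)$ is meagre.
\end{lemma}

\begin{proof}
Suppose not. Then there is a ball $U\subset\{|z|>3R\}$ in every open part of which the set is nonmeagre. Let $Z$ be its intersection with $U$, and choose one $h_z$ for each $z\in Z$. Consider the sets $\{z\in Z:h_z(y)>t\}$ with $t$ rational and $y$ in a countable dense subset of $\Gamma$. Remove from $Z$ those that are meagre. The remainder $Z'$ is dense in $U$. Since the $h_z$ are uniformly Lipschitz, for all $y\in\Gamma$ and $t\in\R$ we have
\begin{equation}\label{ess}
\{z\in Z':h_z(y)>t\}\ \mbox{ is empty or nonmeagre.}
\end{equation}
Put $h_*:=\sup_{z\in Z'}h_z\in\mathcal K$ and $G:=\Omega(h_*)\cap B_{2R}$.

By the Arzel\`a--Ascoli theorem and unique continuation, $v_z$ extends to $G$ for every $z\in U$, and $z\mapsto v_z\in C^1(\ov G)$ is continuous. For $\varphi\in C_c^\infty(U)$, the function
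\[
x\longmapsto\int_Uv_z(x)\,(\Delta+k^2)\varphi(z)\,dz
\]
solves the Helmholtz equation in $G$. It vanishes for $R<|x|<2R$ by reciprocity, and hence on $\ov G$. So for every $p\in\pa D(h_*)$ the functions $v_z(p)$ and $\nabla v_z(p)$ solve the Helmholtz equation in $z\in U$. In particular they are analytic in $z$.

Fix $z_1\in Z'$. We claim that $\B_\ell v_{z_1}=0$ almost everywhere on $\pa D(h_*)$. Let $h_*$ be differentiable at $y$, and put $p=y+h_*(y)\nu_\Gamma(y)$. If $z\in Z'$ and $h_z(y)=h_*(y)$, every active function of $h_z$ touches $h_*$ from below at $y$. Then $h_z$ is differentiable at $y$ with the same gradient as $h_*$. So, with the normal of $\pa D(h_*)$,
\begin{equation}\label{touch}
\B_\ell v_z(p)=0\quad\mbox{whenever }z\in Z'\mbox{ and }h_z(y)=h_*(y).
\end{equation}

It remains to consider the points with $h_{z_1}(y)<h_*(y)$, that is, $p\in\Omega(h_{z_1})$. We work over one component of $\Gamma$, and take the set $\mathcal S_\ell$ of Lemma \ref{count}(1) for the continuation of $u$ to $\Omega(h_{z_1})$. For $z\in Z'$, the continuations of $u$ to $\Omega(h_z)$ and $\Omega(h_{z_1})$ agree on the connected intersection. Hence the part of the graph of $h_z$ that lies in $\Omega(h_{z_1})$ is contained in the closed set $\mathcal S_\ell$.

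For almost every $y$, the normal segment through $y$ meets $\mathcal S_\ell$ in a subanalytic set of length zero, which is discrete. For such $y$ there is an $\eta>0$ such that no $h_z(y)$ lies strictly between $h_*(y)-\eta$ and $h_*(y)$. By \eqref{ess}, we then have $h_z(y)=h_*(y)$ for a nonmeagre set of $z\in Z'$. By \eqref{touch}, the analytic function $z\mapsto\B_\ell v_z(p)$ vanishes on this set. It therefore vanishes on $U$, and in particular at $z_1$. The claim follows.

Thus, for all $z\in Z'$, the Green function of the Lipschitz obstacle $(D(h_*),\ell)$ equals $v_z$ outside $B_R$. By continuity the same holds for all $z\in U$. Lemma \ref{classical}(3) gives $D(h_*)=D$, contrary to the definition of a class.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\mathcal E$ be the union of $\mathcal E_0$ and all the sets $Z(\mathcal K,\ell,N)$. It is meagre by Lemma \ref{position}. Let $z\notin\mathcal E$. By Lemma \ref{strength}, only countably many $c$ belong to $\mathcal C_z$ or have a competitor. Since $u(z)\ne0$, the map $\tau\mapsto c$ in \eqref{ctau} is injective. Let $\mathcal T_z$ consist of the corresponding strengths and the possible solution of $\tau v_z^s(z)=1$.

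Suppose that $\tau\notin\mathcal T_z$ and that \eqref{data} holds. By Lemma \ref{phase} the two total fields coincide outside $B_R$. Since $c$ has no competitor, $\tilde D=D$. If $\tilde\la\ne\la$ on a component of $\pa D$, the total field would have zero Cauchy data there and would vanish identically. Hence $\tilde\la=\la$.

For the last assertion, let $z\notin\mathcal E_0$ and $c\notin\mathcal C_z$, and let $(\tilde D,\tilde\la)$ be a competitor with analytic boundary. Its total field continues analytically across $\pa\tilde D$ \cite[Chapter 6]{Morrey}. By (b), Lemma \ref{count}(3) and (c), each component of $\pa\tilde D$ contains a persistent wall. A compact analytic hypersurface has no planar piece. So each component contains a wall from $\sW$, which determines that component, and $\tilde\la$ takes its values in $\Lambda$ by \eqref{persist}.

Hence $(\tilde D,\tilde\la)$ belongs to a countable family that does not depend on $z$ or $c$. If a member of this family is a competitor for two values of $c$, then $\tilde v_z=v_z$ outside $B_R$. By Lemma \ref{classical}(3) this happens only for $z$ in a proper analytic subset of $\{|z|>R\}$. We take for $\mathcal E$ the union of these subsets with $\mathcal E_0$, and conclude as before.\qed

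\section{Discussions}\label{Dis}

{\bf The interaction cannot be dropped.} If it is neglected, the data become $|u^\infty+\tau e^{ikz\cdot(\theta-\hx)}|$. For the pairs of obstacles in \cite{WY,Yin}, these data agree for every $z$ and $\tau$. The information that identifies the target is therefore carried by the $O(\rho^{-m})$ remainder in \cite[Theorem 2.1]{JLZ}. The proof of that theorem takes $c=\tau u^i(z)$ in place of the second equation in \eqref{foldy}. Theorem \ref{main} also holds in that model: the map $\tau\mapsto c$ is again injective, and $\kappa=1$ is immediate in Lemma \ref{phase}.

\medskip\noindent
{\bf Variable impedances cannot be admitted.} Let $\Im\la>0$, and take any $z$ and $\tau$. Push the boundary slightly outwards on a patch where $w\ne0$, and put $\tilde\la=-\pa_\nu w/w$ on the new patch. Then $\Im\tilde\la>0$ and the data are unchanged. Related examples without a point scatterer are given in \cite{DLT}.

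\medskip\noindent
{\bf The exceptional sets.} They depend on the true obstacle, but not on the obstacle with which it is compared. Since $\mathcal T_z$ is countable, the strength may be chosen on any prescribed curve, for instance among the non-absorbing point scatterers. We have not proved that $\mathcal E$ has measure zero when all $C^2$ obstacles are admitted, and the proof gives no stability estimate.

\end{document}
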